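\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\sect}[1]{\vskip 3em \noindent\textbf{#1}\par\nobreak\vskip 1em}
\newcommand{\topic}[1]{\vskip 1em \noindent\textbf{#1}}
\newcommand{\stmt}[1]{\vskip 1em \noindent\textsc{#1}}
\newcommand{\eop}{\hfill$\Box$}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\noindent\textbf{{\large Cure-rate estimation under interval censoring: when a
second inspection restores the $\sqrt n$ rate}}

\vskip 1em \noindent {\it Running title}: Cure-rate with repeated inspections
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 2em \noindent\textbf{ABSTRACT. We study nonparametric estimation of the
cure-rate when each individual is inspected one or more times, independently of
the event time. We assume sufficient follow-up and bounds on the hazards of the
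last two inspection times. For every bound on the tail of the event-time
distribution $F$ we find the minimax rate explicitly. It depends only on the
last two inspections, and it equals $n^{-1/2}$ if and only if a certain integral
is finite. A data-driven estimator attains it within a factor $\log n$. When
$\int dF/\bar G<\infty$, where $\bar G$ is the survival function of the
second-last inspection time, we construct a $\sqrt n$-consistent estimator with a
studentized normal limit. This estimator is efficient under Case-2 censoring with
inspection hazards bounded above and below. No smoothness of $F$ is assumed, and
the law of the inspection times is unknown.}

\sect{1. Introduction}

Many follow-up studies see an individual only at occasional visits, for instance
when a patient is screened for relapse or tested for an infection. The time $X$
to the event is then known only to lie before the first visit, between two visits
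or after the last one. If some individuals never have the event, one wants to know
the \emph{cure-rate} $p=P\{X=\infty\}$. The difficulty is that a cured individual
looks exactly like one whose event comes after the last visit.

The nonparametric theory covers two extremes. Under continuous monitoring up to a
random censoring time, Maller and Zhou (1992, 1996) proved that the last value of
the Kaplan--Meier curve is asymptotically normal at rate $\sqrt n$. Their main
condition is $\int dF/\bar G<\infty$, with $F$ the distribution of $X$ and
$\bar G$ the survival function of the censoring time. Maller \emph{et al.} (2024)
survey this theory, and Escobar-Bach and Van Keilegom (2019) and Beirlant
\emph{et al.} (2025) treat insufficient follow-up. With a single visit (Case-1
interval censoring), Sen and Tan (2008) showed that the nonparametric
maximum-likelihood estimator (NPMLE) of $p$ is inconsistent. They proposed
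tail-averages beyond a cut-off point instead. For exponential distributions the
best cut-off gave the rate $n^{-\alpha/(2\alpha+1)}$, where $\alpha$ is the ratio
of the two hazards. They stressed the contrast with random censoring.

Most studies lie between these extremes, and there cure has been treated mainly
through regression models (see Ma (2010), and Lam and Xue (2005) for Case 1).
Results without cure suggest that a second visit should add little. It improves
the rate for $F(t)$ at a regular interior point only from $n^{-1/3}$ to
$(n\log n)^{-1/3}$ (Birg\'e, 1999; Groeneboom and Ketelaars, 2011). The efficiency
theory of Geskus and Groeneboom (1999) concerns smooth functionals, such as the
mean, of a smooth distribution.

In this paper we show that for the cure-rate a second visit can gain a power of
$n$, and can bring back the parametric rate. Under hazard bounds on the last two
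visits we determine the minimax rate for every tail bound on $F$. Earlier visits
can improve only the constant. We also show that the Maller--Zhou condition, with
the \emph{second-last visit} in the role of the censoring time, yields asymptotic
normality and confidence intervals of length $O_P(n^{-1/2})$. The condition is
necessary for the parametric rate whenever the ratio of the two tails involved is
eventually monotone.

Our estimators are linear in the observed indicators, with weights found by convex
optimization. For a known inspection law, general theory expresses the minimax
risk through a modulus of continuity (Donoho and Liu, 1991; Juditsky and
Nemirovski, 2009; Polyanskiy and Wu, 2019, whose Section 2.3 treats interval
censoring). Here we evaluate the risk, and do so with the inspection law unknown.
From Hirshberg and Wager (2021) we take the idea of comparing weights optimized on
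the observed design with population weights. The exponential bound behind Theorem
2 is in the manner of Catoni (2012). Our integral test was suggested by the
Nash-Williams (1959) bound for the resistance of an electrical network.

Section 2 sets up the model and constructs the weights. Section 3 gives the
minimax rate and a data-driven estimator. Section 4 deals with asymptotic
normality and efficiency.

\sect{2. Model, preliminary results and estimators}

Let $X$ take values in $(0,\infty]$, and put
$$F(t)=P\{X\le t\},\qquad \theta=1-p,\qquad b_F(t)=\theta-F(t)=P\{t<X<\infty\}.$$
Thus $F$ is defective. Integrals with respect to $dF$ extend over $(0,\infty)$,
and $F(s,t]=P\{s<X\le t\}$.

An individual is inspected at times $0<T_1<\dots<T_K<\infty$, where $K\ge1$ and
the times are random and independent of $X$. We observe the times and the
indicators $I(X\le T_k)$ for $n$ iid individuals. This is the mixed-case model of
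Schick and Yu (2000). With $T_0=0$, let
$$U=T_{K-1},\qquad V=T_K,\qquad \bar G(t)=P\{U>t\},\qquad
\bar H(t)=1-H(t)=P\{V>t\}.$$

\stmt{Assumption A.1.} There is an integer $A\ge1$ such that
\begin{itemize}
\item[(i)] $\bar G(t+A)\le\bar G(t)/2$ for all $t\ge0$;
\item[(ii)] given $U$, the time $V$ has a density $f(\cdot\,|U)$ whose hazard rate
is at most $A$ on $(U,\infty)$ and at least $1/A$ on $(U+A,\infty)$.
\end{itemize}
Some results also need a positive fraction of the individuals to be seen twice,
and a bounded hazard for $U$:

\stmt{Assumption A.2.} $\bar G(t+y)\ge e^{-Ay}\bar G(t)>0$ for all $t,y\ge0$.

\stmt{Remark 1: Scope of the assumptions.} Our rates and estimators are invariant
under changes of time-scale. It is therefore enough that the assumptions hold
after some unknown increasing homeomorphism of the inspection range $[0,t_*)$ onto
$[0,\infty)$. If $t_*<\infty$ we require \emph{sufficient follow-up}, that is,
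$P\{t_*\le X<\infty\}=0$. In this sense A.1 covers Case 1, where $U=0$, with any
continuous strictly increasing $H$. Both A.1 and A.2 cover:
\begin{itemize}
\item a fixed number $K\ge2$ of iid visits from a continuous strictly increasing
distribution function;
\item two visits with a joint density bounded above and away from zero on
$\{0<s<t<t_*\}$;
\item Poisson visits until an independent exponential drop-out time, given that
there is at least one visit.
\end{itemize}
The assumptions also allow a minimum gap between $U$ and $V$.

\topic{The rate.} Call $b:[0,\infty)\to[0,1]$ a \emph{tail bound} if it is
non-increasing, right-continuous and tends to zero. Let
$\cF(b)=\{F:b_F\le b\}$. Where $b(t)>0$, define
$$\gamma(t)=E\left[\frac{I(V>t)}{b(U\wedge t)}\right],$$
and put
\begin{equation}\label{R}
J=\int_{\{b>0\}}\frac{dH}{\bar H\gamma},\qquad
R(r)=1+\int_{\{b>r\}}\frac{dH}{\bar H\gamma},\qquad
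r_n=\min\{r>0:R(r)\le nr^2\}.
\end{equation}
The function $R$ is finite, non-increasing and right-continuous on $(0,\infty)$.
So $r_n$ is defined for all real $n>0$, and $n^{-1/2}\le r_n\to0$. We shall see
that $R(r)/n$ is the order of the variance needed to bring the bias down to $r$.

In Sections 2 and 3, $c$ and $C$ denote positive constants depending only on $A$.
The index $j$ always runs over non-negative integers.

\stmt{Lemma 1.} Under A.1, for $t,y\ge0$,
\begin{equation}\label{haz}
P\{V>t+y\,|\,U,\,V>t\}\ge e^{-Ay},\qquad
P\{V>t+y\,|\,U\wedge t,\,V>t\}\le Ce^{-cy}.
\end{equation}
Further,
\begin{equation}\label{sum}
cR(r)\le1+\sum_{j:\,b(j)>r}\frac1{\gamma(j)}\le CR(r).
\end{equation}

\stmt{Proof:} The first bound is immediate from A.1(ii). Given $U=s\le t$ and
$V>t$, the probability that $V>t+y$ is at most $e^{1-y/A}$. Given $U>t$, this
event requires $U>t+y/2$ or $V-U>y/2$, so its probability is at most
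$2^{1-y/(2A)}+e^{1-y/(2A)}$. This proves Eq.(\ref{haz}).

It follows that $\gamma(t+y)\ge e^{-Ay}\gamma(t)$. Since $V$ has hazard at most
$A$, the interval $[j,j+1]$ contributes at most $C/\gamma(j)$ to $R(r)$, and
nothing unless $b(j)>r$. Conversely, by Eq.(\ref{haz}) there is an integer
$y_0=y_0(A)$ such that $dH/\bar H$ gives mass at least 1 to every interval of
length $y_0$. Hence $1/\gamma(j)\le C\int_{j-y_0}^jdH/(\bar H\gamma)$ for
$j\ge y_0$. For $j<y_0$ we have $1/\gamma(j)\le C/\gamma(0)=Cb(0)$.\eop

\topic{Weights.} A \emph{weight} is a function
$$w(x)=uI(x\le U)+vI(U<x\le V),\qquad 0<x\le\infty,$$
whose coefficients $u,v$ depend on $(U,V)$. Then $w(X)$ is observable. We write
$Ew(x)$ for the mean over $(U,V)$ at a fixed $x$.

An example shows why a second visit matters. For two independent uniform visits on
$(0,1)$, the weight
$$w(x)=\frac{I(x\le U)+I(x\le V)}2+\frac{I(U<x\le V)}{2(1-U)^2}$$
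has $Ew(x)=(1-x)+x=1$ for every $x<1$. So $w(X)$ is exactly unbiased for $\theta$.
Its large values occur only when an event falls between two late visits, which is
rare if $F$ has a light tail. The next two lemmas construct such weights in
general.

Let $d=2A$, $\rho(x)=\min\{1,(d+1-x)_+\}$ and $\tau_j(x)=(1-|x-j-d-1|)_+$. The
function $\rho+\sum_{j<m}\tau_j$ takes values in $[0,1]$ and equals 1 on
$(0,m+d]$.

\stmt{Lemma 2.} Assume A.1.
\begin{itemize}
\item[(a)] There is a weight $w_*$ with $|w_*|\le C$ and $Ew_*(x)=\rho(x)$.
\item[(b)] Let $\tau$ be Lipschitz and vanish outside $(j+d,j+d+2)$. Let $q\ge0$
be bounded and vanish on $(j+A,\infty)$, and suppose $Q=E[q(U)I(V>j+d)]>0$. Then
there is $v=v(U,V)$, linear in $\tau$, such that for all $x$
$$E[vI(U<x\le V)]=\tau(x),\qquad |v|\le C|\tau'(V)|\,q(U)/Q.$$
\end{itemize}

\noindent{\sc Proof:} (a) Take
$$w_*(x)=\frac{I(U\le A,\ d<V\le d+1)}{P\{U\le A\}f(V|U)}\,I(x\le V).$$
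Here $P\{U\le A\}\ge1/2$, and $f(V|U)\ge c$ on the event in the numerator.

\noindent(b) Take
$$v=-\frac{\tau'(V)\,q(U)\,P\{V>j+d\,|\,U\}}{Q\,f(V|U)}.$$
For $U\le j+A$ and $j+d<V<j+d+2$, A.1(ii) gives
$f(V|U)\ge A^{-1}e^{-2A}P\{V>j+d\,|\,U\}$, whence the bound. Given $U$, the mean
of $vI(x\le V)$ is $\tau(x)q(U)P\{V>j+d\,|\,U\}/Q$. This already vanishes for
$x\le U$, and its mean over $U$ is $\tau(x)$.\eop

\stmt{Lemma 3.} Assume A.1. Let $b$ be a tail bound, let $0<r\le1$, and let the
\emph{cut-off point} $m$ be the least integer $m\ge0$ with $b(m)\le r$. There is a
weight $w$ with $0\le Ew(x)\le1$ for all $x$, $Ew(x)=1$ for $x\le m$, and
$$|u|\le C,\qquad |v|\le CR(r)/r,\qquad E[v^2(b(U)+r)]\le CR(r).$$

\stmt{Proof:} For $j<m$, apply Lemma 2(b) with $\tau=\tau_j$ and
$q(U)=I(U\le j+A)/b(U\wedge j)$. By A.1(i),
$$E[q(U)I(V>j)]=E\left[\frac{I(U\le j<V)}{b(U)}\right]
+\frac{P\{j<U\le j+A\}}{b(j)}\ge\frac{\gamma(j)}2 .$$
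So $Q\ge c\gamma(j)$ by Eq.(\ref{haz}), and the resulting coefficient satisfies
$$|v_j|\le\frac{C\,I(j+d<V<j+d+2)}{\gamma(j)\,b(U\wedge j)}.$$
Now $b(U\wedge j)>r$ and $b(U)+r\le2b(U\wedge j)$. Hence $|v_j|\le C/(r\gamma(j))$
and $E[v_j^2(b(U)+r)]\le C/\gamma(j)$. Put
$w(x)=w_*(x)+\sum_{j<m}v_jI(U<x\le V)$. At most two of the $v_j$ are non-zero at a
time, so the result follows from Eq.(\ref{sum}).\eop

\topic{The proposed estimators.} These weights involve the unknown law of $(U,V)$.
We therefore use \emph{systems} $\bw=(w_1,\dots,w_n)$, where
$w_i(x)=u_iI(x\le U_i)+v_iI(U_i<x\le V_i)$ and the coefficients may depend on the
whole \emph{design} $(U_k,V_k)_{k\le n}$. Put
$$T(\bw)=\frac1n\sum_{i=1}^nw_i(X_i),\qquad \bar w(x)=\frac1n\sum_{i=1}^nw_i(x),
\qquad \overline{w^2}(x)=\frac1n\sum_{i=1}^nw_i(x)^2 .$$
Given the design, $T(\bw)$ has mean $\int\bar w\,dF$ and variance at most
$n^{-1}\int\overline{w^2}\,dF$.

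\stmt{Estimator-1.} Given a tail bound $b$, let $\hat p_{1n}=1-T(\bw)$, where
$\bw$ minimizes
$$M_n(\bw)=\sup_{F\in\cF(b)}\left\{\left(\int(1-\bar w)\,dF\right)^2
+\frac1n\int\overline{w^2}\,dF\right\}$$
to within $1/n$. Restricting to rational coefficients makes the choice measurable.

\vskip 1em
A single weight $w$, evaluated at each $(U_i,V_i)$, gives a system. The next lemma
controls its fluctuations.

\stmt{Lemma 4.} For any law of $(U,V)$ and any weight with $E(u^2+v^2)<\infty$:
\begin{itemize}
\item[(a)] $E\sup_x|\bar w(x)-Ew(x)|^2\le CE(u^2+v^2)/n$;
\item[(b)] if $\beta:[0,\infty)\to[0,1]$ is non-increasing, then
$$E\sup_{F:\,b_F\le\beta}\left|\int(\bar w-Ew)\,dF\right|^2
\le\frac Cn\,E[u^2+v^2\beta(U)].$$
\end{itemize}

\noindent{\sc Proof:} (a) Write $w(x)=(u-v)I(x\le U)+vI(x\le V)$, and symmetrize
each term with random signs. Given the design, each symmetrized process runs
through the partial sums of independent centred variables. Apply Doob's $L^2$
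inequality.

\noindent(b) Part (a) handles the term $uI(x\le U)$, so let $u=0$. The sets
$B_k=\{x:2^{-k-1}<\beta(x-)\le2^{-k}\}$, $k\ge0$, carry every $F$ in the supremum,
and $F(B_k)\le2^{-k}$. For $x\in B_k$ we may replace $v$ by
$vI(\beta(U)>2^{-k-1})$, since $U<x$ implies $\beta(U)\ge\beta(x-)$. By Part (a),
the $L^2$ norm of $\sup_{B_k}|\bar w-Ew|$ is at most
$C(2^kE[v^2\beta(U)]/n)^{1/2}$. Multiply by $2^{-k}$ and sum over $k$.\eop

\sect{3. Optimal rate and choice of cut-off point}

\noindent\textbf{Variance-bias trade-off.} The definition of $r_n$ balances the
bias and the variance in Lemma 3. The following theorem shows that no method does
better.

\stmt{Theorem 1.} Assume A.1, and let $b$ be a tail bound with $0<b(0)<1$.
\begin{itemize}
\item[(a)] $\sup_{F\in\cF(b)}E(\hat p_{1n}-p)^2\le Cr_n^2$.
\item[(b)] Let $F$ be the distribution with $b_F=b$, with cure-rate $p$, and
suppose $r_n<b(0)$. There is $F'\in\cF(b)$ such that every estimator of the
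cure-rate errs by at least $c\sqrt{p(1-p)}\,r_n$ with probability at least $1/4$,
under $F$ or under $F'$. This holds even if the estimator uses all the visits,
knows their law, and is told $X_i$ exactly whenever $X_i\le U_i$.
\item[(c)] Thus $r_n$ is the minimax rate over $\cF(b)$. It is of order $n^{-1/2}$
if $J<\infty$, whereas $\sqrt n\,r_n\to\infty$ if $J=\infty$.
\end{itemize}

\noindent{\sc Proof:} (a) The risk is at most $1/n+EM_n(\bw)$ for any competing
system $\bw$. If $r_n>1$, use $\bw=0$. Otherwise use the weight of Lemma 3 with
$r=r_n$. For all $F\in\cF(b)$,
$$0\le\int(1-Ew)\,dF\le b(m)\le r,\qquad
\int\overline{w^2}\,dF\le\frac1n\sum_i\{u_i^2+v_i^2b(U_i)\}.$$
With Lemma 4(b) this gives $EM_n(\bw)\le2r^2+CR(r)/n\le Cr_n^2$.

\vskip .5em\noindent(b) Let $O^+$ consist of $(U,V)$, the two indicators at these
times, and $X$ itself when $X\le U$. The earlier visits and their indicators can
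be simulated from $O^+$ without knowing $F$. So it suffices to treat estimators
based on $O^+$.

Put $r=r_n/2$, so that $R(r)>nr^2$. In this part $i,j$ run over the integers at
which $b>r$. Let $S=\sum_j1/\gamma(j)$. Since $1/\gamma(0)=\theta$, Eq.(\ref{sum})
gives $S\ge c\theta nr^2$. For $0<\varepsilon\le1$ define
$$a_j(x)=\frac{I(j<x<\infty)}{b(j)}-\frac{I(x=\infty)}p,\qquad
\eta_j=\frac{\varepsilon r}{S\gamma(j)}.$$
Then $Ea_j(X)=0$ and $\sum_j\eta_j/b(j)\le1$. So $1-\sum_j\eta_ja_j$ is a
probability density with respect to the law of $X$. It defines a distribution
$F'\in\cF(b)$ with cure-rate $p+\varepsilon r$. The $\chi^2$-divergence between
the two laws of $O^+$ is $E(\sum_j\eta_j\xi_j)^2$, where
$\xi_j=E[a_j(X)\,|\,O^+]$.

We claim that
\begin{equation}\label{xi}
|\xi_j|\le\frac{I(V>j)}{p\,b(U\wedge j)},\qquad
E\bigl[\,|\xi_j|\ \big|\ U,V\bigr]\le2I(V>j).
\end{equation}
On $\{X>V\}$ we have $\xi_j=-F(j,V]/\{b(j)(1-F(V))\}$, and $1-F(V)\ge p$. On
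$\{X\le V\}$ we have $0\le\xi_j\le I(V>j)/b(j)$, which is enough unless $U<j<V$.
In that case $\xi_j=0$ on $\{X\le U\}$, while on $\{U<X\le V\}$
$$\xi_j=\frac1{b(j)}\cdot\frac{b(j)-b(V)}{b(U)-b(V)}\le\frac1{b(U)}.$$
Finally, the conditional mean of $|\xi_j|$ is $2F(j,V]/b(j)$. This proves
Eq.(\ref{xi}).

For $i\le j$, Eq.(\ref{xi}) and Eq.(\ref{haz}) give
$$E|\xi_i\xi_j|\le\frac2pE\left[\frac{I(V>j)}{b(U\wedge i)}\right]
\le\frac2p\min\{\gamma(j),\,Ce^{-c(j-i)}\gamma(i)\}.$$
Bounding the minimum by the geometric mean and summing over $i,j$, we obtain
$$\chi^2\le\frac Cp\sum_j\eta_j^2\gamma(j)=\frac{C\varepsilon^2r^2}{pS}
\le\frac{C\varepsilon^2}{np\theta}.$$
Choose $\varepsilon=c\sqrt{p\theta}$ so that $\chi^2\le1/(2n)$. For $n$
observations the divergence is then at most $e^{1/2}-1<1$, and the total variation
distance is at most $1/2$. Hence any estimator errs by at least $\varepsilon r/2$
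with probability at least $1/4$ under one of the two laws.

\vskip .5em\noindent(c) We have $R(r_n)\le nr_n^2\le1+J$ and $R(r_n)\to1+J$.\eop

\stmt{Example 1.} Take a fixed number $K$ of iid visits with survival function
$\bar G_0$, and the Koziol--Green tail $b=\theta\bar G_0^{\,\alpha}$. We may
suppose that $\bar G_0(t)=e^{-t}$. If $K=1$, then $\gamma(t)=e^{-t}/\theta$ and
$r_n\asymp n^{-\alpha/(2\alpha+1)}$, which is the rate of Sen and Tan (2008). If
$K\ge2$, then $U$ has a density of order $e^{-2s}$ for large $s$, and $V-U$ is an
independent standard exponential variable. Hence
$$\gamma(t)\asymp e^{-t}\left(1+\int_0^te^{(\alpha-1)s}ds\right),$$
and Eq.(\ref{R}) gives, for every $K\ge2$,
$$r_n\asymp\begin{cases}
n^{-\alpha/(2\alpha+1)},&0<\alpha<1,\\
(n\log n)^{-1/3},&\alpha=1,\\
n^{-\alpha/(\alpha+2)},&1<\alpha<2,\\
(n^{-1}\log n)^{1/2},&\alpha=2,\\
n^{-1/2},&\alpha>2.
\end{cases}$$
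For $\alpha>1$ the second visit improves the exponent. A third visit never does.

\vskip 1em
The test $J<\infty$ often reduces to the condition
\begin{equation}\label{MZ}
\int\frac{dF}{\bar G}<\infty .
\end{equation}

\stmt{Corollary 1.} Assume A.1 and A.2, and let $b=b_F$. Then Eq.(\ref{MZ})
implies $J<\infty$. If $b/\bar G$ is eventually monotone, the two conditions are
equivalent.

\stmt{Proof:} Both conditions hold if $b$ vanishes eventually, so let $b>0$
everywhere. By A.1(i) and A.2, $\sum_{j<x}1/\bar G(j)\asymp1/\bar G(x)$. So
Eq.(\ref{MZ}) says that $\sum_jb(j)/\bar G(j)<\infty$. Since
$\gamma(j)\ge\bar G(j)/b(j)$, the first claim follows from Eq.(\ref{sum}). Next,
$$E\left[\frac{I(V>j)}{\bar G(U\wedge j)}\right]
\le1+\frac1{\bar G(0)}+A\int_0^je^{1-(j-s)/A}ds$$
is bounded in $j$. Hence $1/\gamma(j)$ is at least a fixed multiple of
$\inf_{s\le j}b(s)/\bar G(s)$. For a positive, eventually monotone ratio, these
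infima are summable only if $\sum_jb(j)/\bar G(j)<\infty$.\eop

\topic{Data-driven choice.} Estimator-1 needs a tail bound. To remove it, we
compute a lower confidence bound for $\theta$ from each of many candidate tail
bounds and keep the largest. Each confidence bound is valid even if its candidate
is wrong.

Let $n\ge2$, $N=\lceil\log_2n\rceil$ and $\Lambda=\{1,2^{-1},\dots,2^{-N}\}$. Let
$\mathcal T$ consist of $0$ and all the $U_i$ and $V_i$. A \emph{candidate} is a
pair $(\beta,\lambda)$ with $\beta:\mathcal T\to\Lambda$ non-increasing and
$\lambda\in\Lambda$. There are at most $M=(N+1)(2n+2)^N$ candidates. Put
$\zeta=\log(nM)$, which is of order $\log^2n$.

\stmt{Estimator-2.} For each candidate, let $\bw$ minimize
$$\Phi(\bw)=\sup\left\{\int(1-\bar w+\lambda\overline{w^2})\,dF:\
b_F\le\beta\mbox{ on }\mathcal T\right\}$$
subject to $\bar w(x)\le1$ and $\lambda|w_i(x)|\le1/2$ for all $x$ and $i$. Put
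$$L(\beta,\lambda)=\frac1n\sum_{i=1}^n\{w_i(X_i)-\lambda w_i(X_i)^2\}
-\frac\zeta{n\lambda}.$$
Define $\hat p_{2n}=1-\max_{\beta,\lambda}L(\beta,\lambda)$, truncated to $[0,1]$.

\stmt{Theorem 2.} For every $F$ and every law of the visits,
$P\{p\le\hat p_{2n}\}\ge1-1/n$. Under A.1, for every $F$, with $r_n$ computed from
$b=b_F$,
$$E|\hat p_{2n}-p|\le Cr_{n/\zeta}\le Cr_n\log n.$$

\stmt{Proof:} We use the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Given the
design, it yields for each candidate
$$Ee^{n\lambda L+\zeta}\le\prod_i\left(1+\lambda\int w_i\,dF\right)
\le e^{n\lambda\theta}.$$
Hence $P\{L>\theta\}\le e^{-\zeta}$ and
$E(L-\theta)_+\le e^{-\zeta}/(n\lambda)\le1/n$. A union bound proves the first
claim, which also gives $E(p-\hat p_{2n})_+\le1/n$.

Now let $\beta$ be $b$ rounded up to $\Lambda$ on $\mathcal T$. The true $F$ is
then included in the supremum defining $\Phi$. Since
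$(\hat p_{2n}-p)_+\le(\theta-L)+(L-\theta)_+$, for any fixed $\lambda\in\Lambda$
\begin{equation}\label{orc}
E(\hat p_{2n}-p)_+\le E\min\Phi+\frac\zeta{n\lambda}+\frac1n .
\end{equation}
Let $r=r_{n/\zeta}$, so that $1\le R(r)\le nr^2/\zeta$. We may assume that
$r\le1$ and that $n$ exceeds a constant depending on $A$. The weight $w$ of Lemma
3 satisfies $|w|\le Cnr/\zeta$. So we can choose $\lambda\in\Lambda$ with
$$c\,\zeta/(nr)\le\lambda\le\zeta/(nr),\qquad \lambda|w|\le1/4.$$
Put $\delta=(\zeta+1)/(n\lambda)\le Cr$ and $w'=(w-\lambda w^2)/(1+\delta)$.

We first check that $w'$ is feasible with high probability. Clearly
$\lambda|w'|\le1/2$. For each fixed $x$,
$$E\exp\{\lambda w(x)-\lambda^2w(x)^2\}\le1+\lambda Ew(x)\le e^\lambda.$$
The constraint $\overline{w'}\le1$ needs checking only at the positive points of
$\mathcal T$. For $x=U_i$ or $x=V_i$, condition on $(U_i,V_i)$. The sum of
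$\lambda w_k(x)-\lambda^2w_k(x)^2$ over $k\ne i$ exceeds $n\lambda+\zeta$ with
probability at most $e^{-\zeta}$, and the $i$th term is at most $1/4$. So $w'$ is
feasible except with probability at most $2ne^{-\zeta}\le1/n$. On the exceptional
event, $\min\Phi\le\Phi(0)\le1$.

It remains to bound $\Phi(w')$. On $\mathcal T$ we have
$\beta\le b^+:=\min(1,2b+r)$. The integral in $\Phi$ depends on $b_F$ only through
its values on $\mathcal T$. Replacing $b_F$ by $\min(b_F,b^+)$, we may therefore
assume that $b_F\le b^+$ everywhere. The weight $g=w'-\lambda w'^2$ satisfies
$|g|\le2|w|$ and $g\ge w/(1+\delta)-3\lambda w^2$. So for all such $F$, by Lemma 3,
$$\int(1-Eg)\,dF\le\delta+b^+(m)+3\lambda E[u^2+v^2b^+(U)]
\le C\{r+\lambda R(r)\}\le Cr.$$
By Lemma 4(b), $E\sup_F|\int(\bar g-Eg)\,dF|\le C(R(r)/n)^{1/2}\le Cr$. Thus
$E\min\Phi\le Cr$, and Eq.(\ref{orc}) gives the first risk bound. The second
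follows from $r_{n/\zeta}\le\sqrt\zeta\,r_n$, which holds because $R$ is
non-increasing.\eop

\sect{4. Limiting distributions}

Under Eq.(\ref{MZ}) the logarithm in Theorem 2 can be removed, and two-sided
confidence intervals become available. Throughout this section $F$ and the law of
the visits are fixed, with $0<p<1$, and constants may depend on them.

Set aside about $\sqrt n$ individuals, and let $n$ now denote the number that
remain. For each individual set aside, keep one of $U,V$, chosen by a fair coin.
Let $\tilde F$ be the Case-1 NPMLE based on these times and their indicators. For
arbitrary event and inspection distributions, the Case-1 NPMLE from $m$
observations has Hellinger error $O_P(m^{-1/3})$ (van de Geer, 2000, Section 7.4).
Therefore
\begin{equation}\label{pilot}
\frac1n\sum_{i=1}^n\{|\tilde F-F|(U_i)+|\tilde F-F|(V_i)\}=O_P(n^{-1/6}).
\end{equation}
From now on, conditioning on the design includes conditioning on $\tilde F$. Put
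$$\ell=\log n,\qquad \varepsilon_n=\frac1{\ell\sqrt n},\qquad
S_n(x)=\frac{1+\#\{i:U_i\ge x\}}n,\qquad \hat\chi=\min(1,\ell^3S_n).$$
Say that a system \emph{balances} a function $\chi$ if
$S_n(x)|\bar w(x)-\chi(x)|\le\varepsilon_n$ for all $0<x<\infty$.

\stmt{Estimator-3.} Solve the following two finite-dimensional convex programs.
\begin{itemize}
\item The \emph{body} system $\bw^{(1)}$ minimizes
$n^{-1}\sum_i\var_{\tilde F}w_i(X)$ among the systems that balance $\hat\chi$ and
satisfy $|w_i|\le\ell^4$. Call the minimum $\hat\sigma_n^2$.
\item The \emph{tail} system $\bw^{(2)}$ minimizes $\sup_xS_n(x)\overline{w^2}(x)$
among the systems that balance $1-\hat\chi$ and have $w_i(x)=0$ for all $i$
wherever $S_n(x)>1/\ell$.
\end{itemize}
Define $\hat p_{3n}=1-T(\bw^{(1)})-T(\bw^{(2)})$. If either program is infeasible,
put $\hat p_{3n}=\hat\sigma_n=1$.

\topic{Scores.} Let $O=(U,V,I(X\le U),I(X\le V))$. For a bounded function $a$ on
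$(0,\infty]$ with $Ea(X)=0$, put $\xi_a=E[a(X)\,|\,O]$. This is the score of the
submodel in which $X$ has density $1+ta$ with respect to its true law. Along this
submodel $\theta$ has derivative $\int a\,dF$. Let $\mathcal S$ be the $L^2$
closure of these scores.

Call a bounded weight $z$ \emph{null} if $Ez(x)=0$ for all $x$. Let $\mathcal Z$
be the closure of the variables $z(X)-E[z(X)|U,V]$ with $z$ null. Adding a null
weight changes the variance of an estimator but not its mean. The next lemma shows
that null weights can remove all excess variance, under the following assumption.

\stmt{Assumption A.3.} $K=2$. The hazard rate of $U$ on $(0,\infty)$, and the
conditional hazard rate of $V$ on $(U,\infty)$, both lie in $[1/A,A]$.

\vskip 1em
Note that A.3 implies A.1 and A.2.

\stmt{Lemma 5.} Under A.3, the space of square-integrable functions $\psi$ of $O$
with $E[\psi\,|\,U,V]=0$ is the orthogonal sum of $\mathcal S$ and $\mathcal Z$.

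\stmt{Proof:} The two spaces are orthogonal because
$E[z(X)\xi_a]=\int Ez(x)\,a(x)\,dF(x)=0$. Let $\psi$ be as stated and orthogonal
to $\mathcal Z$. We show that $\psi\in\mathcal S$.

\vskip .5em\noindent\emph{Step 1: the form of $\psi$.} Put
$Y_1=E[\psi I(X\le U)|U,V]$ and $Y_2=E[\psi I(X\le V)|U,V]$. Toss a fair coin
$\iota\in\{1,2\}$, and let $W=U$ or $W=V$ accordingly. Suppose $Z_1,Z_2$ are
bounded functions of $(U,V)$ with $E[Z_\iota|W]=0$. Then
$Z_1I(x\le U)+Z_2I(x\le V)$ is null, so $E[Z_\iota Y_\iota]=0$. It follows that
$Y_\iota=E[Y_\iota|W]$. That is, $Y_1=h(U)$ and $Y_2=h(V)$ for a single measurable
function $h$. On the three possible outcomes, $\psi$ thus equals
$$\frac{h(U)}{F(U)},\qquad\frac{h(V)-h(U)}{F(U,V]},\qquad\frac{-h(V)}{1-F(V)}.$$
Set $h(0)=0$ and $e_h(s,t)=(h(t)-h(s))^2/F(s,t]$, with $0/0=0$ and $y/0=\infty$
for $y>0$. Then
$$E\psi^2=\cE(h):=E\left[e_h(0,U)+e_h(U,V)+\frac{h(V)^2}{1-F(V)}\right].$$
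The score $\xi_a$ has the same form, with $h_a(t)=\int_{(0,t]}a\,dF$. Any bounded
$a$ on $(0,\infty)$ is allowed, since $p>0$ and $a(\infty)$ can be used for
centring. So we must make $\cE(h-h_a)$ arbitrarily small.

\vskip .5em\noindent\emph{Step 2: truncation.} Let $h^T(t)=h(t\wedge T)$. The
quantity $e_{h-h^T}(s,t)$ is zero for $t\le T$ and equals $e_h(s,t)$ for $s\ge T$.
For $s<T<t$ it is at most $2e_h(s,t)+2e_h(s,T)$. Hence
$\cE(h-h^T)\le o(1)+C\Psi(T)$ as $T\to\infty$, where
$$\Psi(T)=e_h(0,T)\bar G(T)+E[e_h(U,T)I(U<T<V)]+h(T)^2\bar H(T).$$
Let $f_U,f_V$ be the marginal densities. By A.3 we have $\bar G\le Af_U$, and
$P\{V>T|U\}\le Af(T|U)$ for $U<T$. Consequently $\bar H\le A(f_U+f_V)$, and
$\int_0^\infty\Psi(T)\,dT\le C\cE(h)<\infty$. So we can fix a large $T$ for which
both $\Psi(T)$ and $\cE(h-h^T)$ are as small as we please.

\vskip .5em\noindent\emph{Step 3: interpolation on a random grid.} Let $\mu$ be
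Lebesgue measure on $(0,T)$ plus unit masses at $0$ and $T$. The density of
$(U,V)$ is bounded, and bounded away from zero on $\{0<s<t<T\}$. Since $\cE(h)$
and $\Psi(T)$ are finite, $e_h$ is $\mu\times\mu$-integrable on $\{s<t\}$ and
$h^2$ is $\mu$-integrable.

Divide $(0,T)$ into $k$ equal cells and pick an independent uniform point $t_i$ in
each. Put $t_0=0$ and $t_{k+1}=T$. Let
$$a=\frac{h(t_{i+1})-h(t_i)}{F(t_i,t_{i+1}]}\quad\mbox{on }(t_i,t_{i+1}],
\qquad a=0\quad\mbox{on }(T,\infty).$$
Almost surely every $e_h(t_i,t_{i+1})$ is finite. Then $a$ is bounded and $h_a=h$
on the grid.

Let $s^-\le s^+$ be the grid neighbours of $s\wedge T$, both equal to $s\wedge T$
if that is a grid point. For $s<t$ we claim that
\begin{equation}\label{conv}
e_{h_a}(s,t)\le\sum e_h(s',t'),
\end{equation}
where the sum is over $s'\in\{s^-,s^+\}$ and $t'\in\{t^-,t^+\}$ with $s'<t'$. As
$h_a$ is constant beyond $T$, it suffices to treat $t\le T$. If $s$ and $t$ lie
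inside the same grid interval, then $e_{h_a}(s,t)\le e_h(s^-,t^+)$. Otherwise
$s^+\le t^-$, and $(F(s,t],\,h_a(t)-h_a(s))$ is a convex combination of the
vectors $(F(s',t'],\,h(t')-h(s'))$ with $s'\le t'$. Convexity of
$(x,y)\mapsto y^2/x$ then gives Eq.(\ref{conv}).

Now average over the grid as well as over $(U,V)$, and take $(s,t)=(0,U)$ or
$(U,V)$. Each neighbour lies in the cell of the point concerned or in an adjacent
cell, or is an endpoint. So on $\{s'<t'\}$ the law of each pair $(s',t')$ is at
most $C_T\,\mu\times\mu$, uniformly in $k$. Likewise the laws of $U^\pm$ and
$V^\pm$ are at most $C_T\,\mu$. Further, $h_a(s)$ lies between $h(s^-)$ and
$h(s^+)$. Together with Eq.(\ref{conv}), these facts show that the integrand of
$\cE(h_a-h^T)$ is uniformly integrable in $k$. By Lusin's theorem and the bounds
on the laws, $h(U^\pm)\to h^T(U)$ and $h(V^\pm)\to h^T(V)$ in probability as
$k\to\infty$. So the integrand tends to zero in probability, and the mean of
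$\cE(h_a-h^T)$ over the grid tends to zero.\eop

\stmt{Theorem 3.} Let $0<p<1$, and assume A.1, A.2 and $\int dF/\bar G<\infty$.
\begin{itemize}
\item[(a)] There is $\sigma_*^2<\infty$ such that
$p(1-p)-o_P(1)\le\hat\sigma_n^2\le\sigma_*^2+o_P(1)$, and
$$\frac{\sqrt n\,(\hat p_{3n}-p)}{\hat\sigma_n}\stackrel d\to\mbox{Normal}\,(0,1).$$
\item[(b)] If A.3 also holds, then $\theta=1-p$ has an efficient influence
function $\phi$, and
$$\sqrt n\,(\hat p_{3n}-p)=-\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_P(1),
\qquad\hat\sigma_n^2\stackrel P\to E\phi^2 .$$
In particular $\hat p_{3n}$ is regular and asymptotically efficient.
\end{itemize}

\noindent{\sc Proof:} (a) We exhibit a good feasible system for each program, and
then apply the central limit theorem given the design.

\vskip .5em\noindent\emph{Step 1: population weights.} Let $\chi$ be bounded,
Lipschitz and constant on $[0,d+1]$, so that $\chi=\chi(0)\rho+\sum_j\chi\tau_j$.
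Apply Lemma 2(b) to $\chi\tau_j$ with $q(U)=I(j<U\le j+A)$, for which
$Q\ge c\bar G(j)$. Summing over $j$ and adding $\chi(0)w_*$ gives a weight
$w[\chi]$. It is linear in $\chi$, has $Ew[\chi](x)=\chi(x)$, and satisfies
\begin{equation}\label{wchi}
|w[\chi](x)-\chi(0)w_*(x)|\le
C\,\frac{(|\chi|+|\chi'|)(V)}{\bar G(U)}\,I(0<U<x\le V\le U+d+2).
\end{equation}
Let $\chi_n=\min(1,\ell^3\bar G)$, which equals 1 on $[0,d+1]$ for large $n$. By
A.2, $|\chi_n'|\le A\chi_n$. Put $y_n=w[1-\chi_n]$. From Eq.(\ref{wchi}) and A.2
we get $|w[\chi_n]|\le C\ell^3$, $E[w[1](x)^2]\le C/\bar G(x)$, and
\begin{equation}\label{yn}
|y_n(x)|\le\frac C{\bar G(x)}\,I(U>0,\ x-d-2\le U<x)\,I(\bar G(x)\le C\ell^{-3}).
\end{equation}
By Eq.(\ref{MZ}), $E[w[1](X)^2]<\infty$ and $E[y_n(X)^2]\to0$.

\vskip .5em\noindent\emph{Step 2: the empirical tail.} Let $U_{(n)}=\max_iU_i$.
We use the standard linear bounds for empirical distribution functions (Shorack
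and Wellner, 1986, Chapter 10): the ratio $(S_n-1/n)/\bar G$ is $O_P(1)$ uniformly
on $(0,\infty)$, and its reciprocal is $O_P(1)$ uniformly on $(0,U_{(n)}]$. Also,
$n\bar G(U_{(n)})$ has an exponential limit. With A.2 these facts give
\begin{equation}\label{ratio}
\sup_x\frac{\bar G(x)}{S_n(x)}=O_P(1),\qquad
\sup_{x\le U_{(n)}+d+2}\frac{S_n(x)}{\bar G(x)}=O_P(1).
\end{equation}
With probability tending to one, $\sup|S_n-\bar G|\le\ell^{-3}$. Then
$\hat\chi=\chi_n=1$ wherever $\bar G\ge2\ell^{-3}$. On the remaining set
$S_n|\hat\chi-\chi_n|\le3|S_n-\bar G|$, which is uniformly
$O_P(\ell^{-3/2}n^{-1/2})$ there by Lemma 4(a). Thus
\begin{equation}\label{chi}
\sup_xS_n(x)|\hat\chi(x)-\chi_n(x)|=o_P(\varepsilon_n).
\end{equation}

\vskip .5em\noindent\emph{Step 3: the tail program.} For $x\in(j,j+1]$, only
individuals with $U>0$ and $j-d-2\le U\le j+1$ contribute to $\bar y_n(x)$. By
Eq.(\ref{wchi}), their coefficients have second moment at most $C/\bar G(j)$. By
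Eq.(\ref{yn}), there is no contribution unless $\bar G(j)\le C\ell^{-3}$. Lemma
4(a) and A.1(i) now give
$$E\sup_x\bar G(x)^2|\bar y_n(x)-1+\chi_n(x)|^2
\le\frac Cn\sum_{j:\,\bar G(j)\le C\ell^{-3}}\bar G(j)
\le\frac C{n\ell^3}=o(\varepsilon_n^2).$$
For $x>U_{(n)}+d+2$ we have $\bar y_n(x)=0$ and $S_n(x)=1/n\le\varepsilon_n$. So by
Eq.(\ref{ratio})--(\ref{chi}), $y_n$ balances $1-\hat\chi$ with probability
tending to one. By Eq.(\ref{yn}) and Step 2, with probability tending to one it
also vanishes where $S_n>1/\ell$, and $\sup S_n\overline{y_n^2}=O_P(1)$.

The tail program is therefore feasible with probability tending to one, and its
value is $O_P(1)$. Given the design, the variance of $\sqrt n\,T(\bw^{(2)})$ is at
most
\begin{equation}\label{tail}
O_P(1)\int_{\{S_n\le1/\ell\}}\frac{dF}{S_n}
\le O_P(1)\int_{\{\bar G\le2/\ell\}}\frac{dF}{\bar G}=o_P(1).
\end{equation}

\vskip .5em\noindent\emph{Step 4: the body program.} Fix a null weight $z$. Let
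$w=w[\chi_n]+z$ and $D=\bar w-\chi_n$, with $D(0)=D(0+)$ and $D(\infty)=0$. The
error $D$ has mean zero, but it may be too large for balance. We remove it by a
small correction.

Let $\nu$ be the sum of the laws of $U$ and $V$, restricted to $(0,\infty)$. It is
continuous, with mass between 1 and 2. Put $B=\lceil\sqrt n\rceil$. Divide the
half-line into $B$ intervals $[x_{k-1},x_k)$ of equal $\nu$-mass, and divide each
of these into $B$ pieces of equal $\nu$-mass. An increment of $w$ within an
interval is at most $C\ell^3$, and is non-zero with probability at most $2/B$. By
Bernstein's inequality and union bounds, with probability tending to one:
\begin{itemize}
\item the $k$th interval contains $N_k\ge\sqrt n/4$ of the positive times
$U_i,V_i$, for every $k$;
\item every piece contains at most $C\ell$ of these times;
\item all increments of $D$ between endpoints of pieces of the same interval are
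at most $C\ell^{7/2}n^{-3/4}$.
\end{itemize}
For large $n$ the oscillation of $D$ on each $[x_{k-1},x_k]$ is then at most
$\ell^4n^{-3/4}$.

For each of the $N_k$ times $t$ in the $k$th interval, add
$$nN_k^{-1}\{D(x_k)-D(x_{k-1})\}\,I(x\le t)$$
to the weight of the individual concerned. This changes each coefficient by
$O(\ell^4n^{-1/4})$. By telescoping, the change in $\bar w$ on $[x_{k-1},x_k)$
lies between $-D(x_{k-1})$ and $-D(x_k)$. So the corrected average is within
$\ell^4n^{-3/4}=o(\varepsilon_n)$ of $\chi_n$ everywhere. By Eq.(\ref{chi}), the
corrected system is feasible with probability tending to one.

Write $s^2(\bw)=n^{-1}\sum_i\var_Fw_i(X)$, the variances being taken with the
design fixed. Then $s$ is a seminorm. The corrected system differs from $w[1]+z$
by $y_n$ and a uniformly small term. By Step 1 and the law of large numbers, its
$s^2$ tends in probability to $E\var\{(w[1]+z)(X)\,|\,U,V\}$. By
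Eq.(\ref{pilot}), replacing $F$ by $\tilde F$ changes $s^2$ by
$O_P(\ell^8n^{-1/6})$, uniformly over systems bounded by $\ell^4$. As $z$ was
arbitrary,
\begin{equation}\label{var}
\hat\sigma_n^2=s^2(\bw^{(1)})+o_P(1)\le\sigma_*^2+o_P(1),
\end{equation}
where
$$\sigma_*^2=\inf_{z\ \mathrm{null}}E\var\{(w[1]+z)(X)\,|\,U,V\}<\infty.$$

\vskip .5em\noindent\emph{Step 5: normality.} By the two balance constraints,
Eq.(\ref{ratio}) and Eq.(\ref{MZ}), the conditional bias of $\hat p_{3n}$ is at
most
$$2\varepsilon_n\int\frac{dF}{S_n}=o_P(n^{-1/2}).$$
With Eq.(\ref{tail}) this gives
\begin{equation}\label{lin}
\sqrt n\,(\hat p_{3n}-p)=-\Delta_n+o_P(1),\qquad
\Delta_n=\frac1{\sqrt n}\sum_i\left\{w_i^{(1)}(X_i)-\int w_i^{(1)}dF\right\}.
\end{equation}
Balance also gives $\int|\bar w^{(1)}-1|\,dF\stackrel P\to0$. Hence for bounded
$a$ with $Ea(X)=0$, the covariances given the design satisfy
\begin{equation}\label{cov}
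\frac1n\sum_i\operatorname{cov}\{w_i^{(1)}(X_i),a(X_i)\}
=\int\bar w^{(1)}a\,dF\stackrel P\to\int a\,dF .
\end{equation}
Take $a(x)=I(x<\infty)-\theta$. The Cauchy--Schwarz inequality then gives
$s^2(\bw^{(1)})\ge p\theta-o_P(1)$. Given the design, the summands of $\Delta_n$
are independent, centred and bounded by $2\ell^4/\sqrt n$. Lyapunov's theorem and
Eq.(\ref{var})--(\ref{lin}) prove Part (a).

\vskip .5em\noindent(b) Let $\phi$ be the projection of $w[1](X)$ on $\mathcal S$.
Then
$$E[\phi\,\xi_a]=E[w[1](X)a(X)]=\int a\,dF,$$
and $\phi$ is orthogonal to all functions of $(U,V)$. So $\phi$ is the efficient
influence function of $\theta$, whether or not the law of $(U,V)$ is known. By
Lemma 5, $\sigma_*^2=E\phi^2$.

Since $w_i^{(1)}(X_i)$ is observable, $a(X_i)$ may be replaced by $\xi_a(O_i)$ in
Eq.(\ref{cov}). By Eq.(\ref{var}) and Eq.(\ref{cov}), the conditional variance of
the centred variable $\Delta_n-n^{-1/2}\sum_i\xi_a(O_i)$ is at most
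$$E\phi^2-2E[\phi\,\xi_a]+E\xi_a^2+o_P(1)=E(\phi-\xi_a)^2+o_P(1).$$
Letting $\xi_a\to\phi$ in $L^2$, we find that the conditional variance of
$\Delta_n-n^{-1/2}\sum_i\phi(O_i)$ is $o_P(1)$. This gives the expansion, and also
$s^2(\bw^{(1)})\stackrel P\to E\phi^2$. An estimator that is asymptotically linear
in the efficient influence function is regular and efficient (van der Vaart, 1998,
Lemma 25.23).\eop

\stmt{Remark 2: Confidence intervals.} Under the conditions of Theorem 3, the
interval $\hat p_{3n}\pm1.96\,\hat\sigma_n/\sqrt n$ has asymptotic coverage $0.95$
for each fixed $F$. The distribution $F$ may have atoms, flat stretches or a
singular part. In Example 1 with $K\ge2$, Eq.(\ref{MZ}) holds exactly when
$\alpha>2$, which is the whole range in which the parametric rate is possible.

\stmt{Remark 3: What remains open.} We do not claim that the factor $\log n$ in
Theorem 2 is the smallest possible. Estimator-2 also searches too many candidates
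to be practical. Theorem 3 does not cover distributions with $J<\infty$ for which
Eq.(\ref{MZ}) fails; by Corollary 1, $b_F/\bar G$ is then not eventually monotone.
Finally, efficiency is proved only under A.3. With more than two visits, the
earlier ones may reduce the variance, although by Theorem 1 they cannot change the
rate.

\vskip 3em \centerline{\bf REFERENCES}
\begin{description}
\item Beirlant, J., Bladt, M. \& Van Keilegom, I. (2025). Non-parametric cure
models through extreme-value tail estimation. arXiv:2504.00243.
\item Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view.
\emph{Math. Methods Statist.} \textbf{8}, 285--298.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a
deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{48},
1148--1185.
\item Donoho, D.L. \& Liu, R.C. (1991). Geometrizing rates of convergence, II.
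\emph{Ann. Statist.} \textbf{19}, 633--667.
\item Escobar-Bach, M. \& Van Keilegom, I. (2019). Non-parametric cure rate
estimation under insufficient follow-up by using extremes. \emph{J. Roy. Statist.
Soc. B} \textbf{81}, 861--880.
\item Geskus, R. \& Groeneboom, P. (1999). Asymptotically optimal estimation of
smooth functionals for interval censoring, case 2. \emph{Ann. Statist.}
\textbf{27}, 627--674.
\item Groeneboom, P. \& Ketelaars, T. (2011). Estimators for the interval
censoring problem. \emph{Electron. J. Statist.} \textbf{5}, 1797--1845.
\item Hirshberg, D.A. \& Wager, S. (2021). Augmented minimax linear estimation.
\emph{Ann. Statist.} \textbf{49}, 3206--3227.
\item Juditsky, A.B. \& Nemirovski, A.S. (2009). Nonparametric estimation by
convex programming. \emph{Ann. Statist.} \textbf{37}, 2278--2300.
\item Lam, K.F. \& Xue, H. (2005). A semiparametric regression cure model with
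current status data. \emph{Biometrika} \textbf{92}, 573--586.
\item Ma, S. (2010). Mixed case interval censored data with a cured subgroup.
\emph{Statist. Sinica} \textbf{20}, 1165--1181.
\item Maller, R., Resnick, S., Shemehsavar, S. \& Zhao, M. (2024). Mixture cure
model methodology in survival analysis: some recent results for the one-sample
case. \emph{Statist. Surveys} \textbf{18}, 82--138.
\item Maller, R.A. \& Zhou, S. (1992). Estimating the proportion of immunes in a
censored sample. \emph{Biometrika} \textbf{79}, 731--739.
\item Maller, R.A. \& Zhou, X. (1996). \emph{Survival analysis with long-term
survivors}. Wiley, Chichester.
\item Nash-Williams, C.St.J.A. (1959). Random walk and electric currents in
networks. \emph{Proc. Cambridge Philos. Soc.} \textbf{55}, 181--194.
\item Polyanskiy, Y. \& Wu, Y. (2019). Dualizing Le Cam's method for functional
estimation, with applications to estimating the unseens. arXiv:1902.05616.
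\item Schick, A. \& Yu, Q. (2000). Consistency of the GMLE with mixed case
interval-censored data. \emph{Scand. J. Statist.} \textbf{27}, 45--55.
\item Sen, A. \& Tan, F. (2008). Cure-rate estimation under Case-1 interval
censoring. \emph{Statist. Methodol.} \textbf{5}, 106--118. arXiv:math/0701358.
\item Shorack, G.R. \& Wellner, J.A. (1986). \emph{Empirical processes with
applications to statistics}. Wiley, New York.
\item van de Geer, S. (2000). \emph{Empirical processes in M-estimation}.
Cambridge University Press, Cambridge.
\item van der Vaart, A.W. (1998). \emph{Asymptotic statistics}. Cambridge
University Press, Cambridge.
\end{description}

\end{document}
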